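# KOALA at Its Target: The Implicit Objective of Loss Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimizer KOALA trains a model by treating a target risk as a noisy measurement of the minibatch risk and running a Kalman filter. However, a target above the minimum is met by a whole hypersurface of models. We ask which of them the filter selects, and we answer this question for large minibatches. The iterates follow a deterministic flow along the hypersurface, which we compute with error bounds. With one measurement for the whole network, this is a gradient flow. For the vanilla filter it decreases the product of the variance of the per-sample loss and the filter's own innovation variance. For general state dynamics, including momentum, the objective is given by a spectral formula. Moreover, we show that the layer-wise approximation of KOALA destroys this structure. With $B$ layers and small measurement noise, the flow ascends in $B-1$ directions. On strongly convex problems it can have an attracting cycle, and it can imitate any smooth dynamical system.

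## Introduction

Training is usually posed as the search for a minimizer of a risk. KOALA (Davtyan et al. 2022) poses it differently. One prescribes a feasible value $c$ of the risk, and a Kalman filter moves the parameters until the minibatch risk equals $c$ on average. This principle is called *loss adaptivity*.

While a minimizer can be unique, the equation $L(x)=c$ is a single constraint on $n$ parameters. The filter keeps reacting to minibatch noise after the constraint is met, and each reaction moves it slightly along the level set. This suggests asking where it goes. The identity $\mathbb E(L_k-c)^2=(L-c)^2+V/b$, where $V$ is the variance of the per-sample loss and $b$ the batch size, suggests that it minimizes $V$. We show that this guess misses a term of the same order, and that for the layer-wise filter even its sign can be wrong.

**We make four contributions:** 1) We prove that KOALA follows an explicit flow on the time scale of $b$ iterations, with error $\tilde O(b^{-1/2})$, allowing for momentum, online noise estimates, layer-wise updates and a moving target; 2) For a single measurement we find the objective that this flow decreases, which for vanilla KOALA is $V\cdot S$, with $S$ the steady-state innovation variance; 3) We show that momentum strictly strengthens the implied penalty on the gradient norm; 4) We show that the layer-wise filter with small measurement noise performs descent–ascent, and that in general it has no implicit objective.

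## Prior Work

**Kalman filtering.** Ollivier (2018) relates the extended Kalman filter to the online natural gradient. Davtyan et al. (2022) introduce KOALA and analyze targets placed slightly below the current minibatch risk. Xia, Davtyan, and Favaro (2025) refine its covariance approximation. To our knowledge, the model selected by a prescribed target has not been studied.

**Training to a target.** The step size of Polyak (1969) uses the optimal value as a target, and Caporali, Altschuler, and Hanin (2026) use a damped version to find flat minima. Flooding (Ishida et al. 2020) holds the risk at a positive level by reversing the gradient, and was conjectured to perform a random walk there. Karakida et al. (2023) show that two full-batch flooding steps across the level amount to a finite-difference step on the squared gradient norm. This is the closest earlier result, and the same mechanism produces our gradient-norm term. In contrast to that two-step identity, we determine whole stochastic trajectories and the exact weight of this term.

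**Slow flows.** Noise-induced motion along a manifold of equilibria was analyzed by Katzenberger (1991). For noisy gradient methods near minimizers, see Blanc et al. (2020), Li, Wang, and Arora (2022), and Shalova, Schlichting, and Peletier (2024). Our Theorem 1 is a quantitative result of this type, proved by the Poisson equation method (Benveniste, Métivier, and Priouret 1990). The main novelty lies in the structure of the limit, given in Theorems 2–4.

**Descent–ascent.** Attracting cycles are known in min-max optimization (Hsieh, Mertikopoulos, and Cevher 2021). Here they arise with one strongly convex risk and no adversary. Our embedding of arbitrary dynamics adapts the classical cotangent lift.

## Model Selection through Loss Adaptivity

Let $\ell(\xi;x)$ be smooth in $x\in\mathbb R^n$. We assume that $\ell$ and each of its derivatives are bounded on compact sets, uniformly in $\xi$, as they are for a finite dataset. Define

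$$L=\mathbb E_\xi\,\ell,\qquad V=\operatorname{Var}_\xi\ell,\qquad G=|\nabla L|^2 .$$

The minibatch risk $L_k$ averages $b$ fresh independent samples. The target is $c_k=c(k/b)$, where $c$ has bounded first and second derivatives and $c(0)=L(x_0)$. The main case is a constant $c$, for which we write $\Gamma=\{L=c\}$.

### Modeling the Filter

The state is a matrix $X_k\in\mathbb R^{m\times n}$ with first row $x_k^\top$. Its dynamics are given by an invertible $m\times m$ matrix $F$ with $Fe_1=e_1$, whose other $m-1$ eigenvalues have modulus below one. Let $\omega^\top F=\omega^\top$ and $\omega^\top e_1=1$. The state noise covariance $Q\succeq0$ must satisfy $\omega^\top Q\omega>0$. The vanilla variant *KOALA-V* has $m=1$. The momentum variant *KOALA-M* has

$$F=\begin{bmatrix}1&1\\0&\kappa\end{bmatrix},\qquad Q=\operatorname{diag}(q_x,q_p),\qquad 0<\kappa<1,\quad q_x\ge0,\quad q_p>0 .$$

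The coordinates are split into $B$ layers, and $B=1$ means that no layer-wise approximation is made. We write $g^{(i)}$ for the part of a vector $g$ in layer $i$, padded with zeros, and set

$$d(g,\tau)=\sum_{i=1}^B\frac{g^{(i)}}{|g^{(i)}|^2+\tau}.$$

Algorithm 1 restates the method described in the main text of Davtyan et al. (2022), with a constant learning rate factor $\varepsilon\in(0,1]$.

> **Algorithm 1: KOALA with a prescribed target**
>
> Initialize $X_0=e_1x_0^\top$ and $P_0\succ0$. For $k=1,2,\dots$:
>
> *Predict:* $\hat x_k=(FX_{k-1})^\top e_1$, $\quad\hat P_k=FP_{k-1}F^\top+Q_k$.
>
> *Observe:* $r_k=L_k(\hat x_k)-c_k$, $\quad g_k=\nabla L_k(\hat x_k)$, $\quad M_k=\max_i|g_k^{(i)}|^2$.
>
> *Update:* with $K_k=\varepsilon\hat P_ke_1/\hat P_{k,11}$ and $\tau_k=R_k/\hat P_{k,11}$,
> $$X_k=FX_{k-1}-r_kK_k\,d(g_k,\tau_k)^\top,\qquad P_k=\hat P_k-\frac{M_k\hat P_ke_1e_1^\top\hat P_k}{M_k\hat P_{k,11}+R_k}.$$

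### Online Noise Estimates

The measurement noise is either *fixed*, $R_k=R>0$, or *adaptive*:

$$R_k=\beta_RR_{k-1}+\frac{1-\beta_R}{b}\sum_{\xi\in\text{batch}}(\ell(\xi;\hat x_k)-c_k)^2,\qquad R_0>0 .$$

The state noise is either $Q_k=Q$ or $Q_k=Q+\frac1n|x_{k-1}-x^{\rm avg}_k|^2e_1e_1^\top$. Here $x^{\rm avg}_k=\beta_xx^{\rm avg}_{k-1}+(1-\beta_x)x_{k-1}$, $x^{\rm avg}_0=x_0$ and $\beta_R,\beta_x\in[0,1)$. Our results hold for both choices of $Q_k$.

### The Steady State

Freeze the parameters at a point $y$ with $G,V>0$. Let $G_i=|(\nabla L)^{(i)}|^2$ and $M=\max_iG_i$. In the adaptive case, set $R=V(y)$. Write $P\mapsto\mathcal R(P,M,R)$ for the covariance recursion with $Q_k=Q$. Its derivative in $P$ is $\delta P\mapsto A_*\delta PA_*^\top$, where

$$S=M\hat P_{11}+R,\qquad K_*=M\hat Pe_1/S,\qquad A_*=(I-K_*e_1^\top)F .$$

Call a matrix *stable* if its spectral radius is below one. The pair $(F,e_1^\top)$ is detectable and $(F,Q^{1/2})$ is stabilizable. Hence the recursion converges from every $P\succeq0$ to its unique positive semidefinite fixed point, and $A_*$ is stable there (Anderson and Moore 1979, Ch. 4). By the implicit function theorem, this fixed point is smooth in $(M,R)$.

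From now on, $P,\hat P,S,K,\tau$ without an index denote steady-state values at $y$. We evaluate $d$, $J=\partial_gd$ and $d'=\partial_\tau d$ at $(\nabla L,\tau)$, and set

$$\chi=d^\top\nabla L,\qquad \eta=\omega^\top K,\qquad \Pi=I-d\,\nabla L^\top/\chi,\qquad A=(I-\chi Ke_1^\top)F .$$

Thus $\Pi$ projects onto the tangent space of the level set along $d$. Let $\mathcal U$ be the open set where $G,V>0$, a single layer attains $M$, and $A$ is stable. We write $\nabla_*L$ for the part of $\nabla L$ in that layer. If $B=1$ and $\varepsilon=1$, then $A=A_*$ and $\mathcal U=\{G,V>0\}$.

### Fluctuations and Drift

Let $(z_k,\zeta_k,z_k')$ be independent centered copies of $(\ell,\nabla\ell,(\ell-L)^2)$ at $y\in\mathcal U$. Linearizing Algorithm 1 gives the stable system

$$\begin{aligned}
\phi_k&=A\phi_{k-1}-\chi Kz_k,\qquad u_k=e_1^\top F\phi_{k-1},\\
\delta g_k&=\zeta_k+u_k\nabla^2L\,d/\chi,\\
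\delta R_k&=\beta_R\,\delta R_{k-1}+(1-\beta_R)(z_k'+u_kd^\top\nabla V/\chi),\\
\delta P_k&=A_*\delta P_{k-1}A_*^\top+2(\nabla_*L^\top\delta g_k)\,\partial_M\mathcal R+\delta R_k\,\partial_R\mathcal R,\\
\delta\tau_k&=(\delta R_k-\tau\,e_1^\top F\delta P_{k-1}F^\top e_1)/\hat P_{11},
\end{aligned}\tag{1}$$

where $\delta R_k=0$ instead if $R$ is fixed. The variable $u_k$ is the error in the risk at the predicted point. In the stationary regime of (1), put $\gamma=\mathbb E u_k^2/V$ and $\alpha=\mathbb E[(u_k+z_k)\delta\tau_k]$. The *slow flow* is

$$\dot y=Y(y)+\dot c\,\frac d\chi,\qquad Y=-\eta\,\Pi\Big[J\Big(\tfrac12\nabla V+\frac{\gamma V}{\chi}\nabla^2L\,d\Big)+\alpha\,d'\Big].\tag{2}$$

The term in $\dot c$ follows the target, and $Y$ selects a model within the level set.

## Convergence Analysis

We first show that the algorithm follows (2). Constants may depend on the problem, the hyperparameters and the initialization, but not on $b$, $\lambda$ or $N$. Throughout, $b$ is sufficiently large, $N\ge1$ is arbitrary, and

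$$2\log b\le\lambda\le b^{1/4},\qquad \theta=\sqrt{\lambda/b},\qquad \Delta=\lambda^{3/2}/\sqrt b .$$

**Theorem 1.** *Let $\mathcal K\subset\mathcal U$ be compact, $x_0\in\mathcal K$, and let $h$ be a smooth, possibly vector-valued, function on $\mathcal U$. With probability at least $1-CNe^{-\lambda}$, there are points $y_0=x_0,y_1,\dots,y_{N'}$, where $N'$ is the smaller of $N$ and their exit time from $\mathcal K$, such that $L(y_k)=c_k$, $|x_k-y_k|\le C\theta$, and*

$$\Big|h(y_l)-h(y_k)-\frac1b\sum_{i=k}^{l-1}Dh(y_i)\Big(Y+\dot c(i/b)\frac d\chi\Big)(y_i)\Big|\le C\Delta\tag{3}$$

*whenever $0\le k\le l\le\min(k+b,N')$.*

**Corollary 1.** *Let $y(t)$ solve (2) with $y(0)=x_0$. Each of the following conclusions holds with probability at least $1-CNe^{-\lambda}$.*

*(a) If $y(t)\in\mathcal U$ on $[0,T]$, then $|x_k-y(k/b)|\le C\Delta$ for $k\le\min(N,bT)$.*

*(b) If $c$ is constant and $y(t)$ converges within $\mathcal U$ to a hyperbolic attracting equilibrium or cycle $\mathcal O$ of the flow on $\Gamma\cap\mathcal U$, then $\operatorname{dist}(x_k,\mathcal O)\le C(e^{-k/(Cb)}+\Delta)$ for all $k\le N$.*

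All proofs are given in the supplementary material. Taking $\lambda=2\log b$ in (a) gives error $O((\log b)^{3/2}/\sqrt b)$. Taking $\lambda=b^{1/4}$ in (b) covers $\exp(b^{1/4}/2)$ iterations.

## Ablations

We now vary the components of the filter and determine the effect of each on the slow flow. The target is constant throughout.

**State dynamics and noise adaptivity.** For $B=1$, the coefficient $\gamma$ depends on $y$ only through $\rho=G/R$. Let $\langle\cdot\rangle$ denote the average over the unit circle $|s|=1$, and let

$$\Phi(s)=\big|e_1^\top(sI-F)^{-1}Q^{1/2}\big|^2$$

be the spectrum that the state model assigns to each parameter.

**Theorem 2.** *Let $B=1$.*

*(a) On $\mathcal U$ we have $Y=-\mu\,\Pi\nabla\Psi$, where $\mu>0$ is smooth, $\Pi$ is an orthogonal projection, and*

$$\Psi=\log V+\int^\rho\gamma\,\frac{d\rho}\rho\quad(R\text{ fixed}),\qquad \Psi=\log V+\int^\rho\frac{\gamma}{1+\gamma}\frac{d\rho}\rho\quad(R\text{ adaptive}).$$

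*If $\Gamma\subset\mathcal U$ is compact, then with probability at least $1-CNe^{-\lambda}$,*

$$\frac1N\sum_{k<N}|\Pi\nabla\Psi(y_k)|^2\le C\Big(\frac bN+\Delta\Big).$$

*In the remaining parts let $\varepsilon=1$.*

*(b) For all admissible $F$ and $Q$,*

$$1+\gamma=\exp\big\langle\log(1+\rho\Phi)\big\rangle\,\Big\langle\frac1{1+\rho\Phi}\Big\rangle .\tag{4}$$

*(c) For KOALA-V with fixed $R$ one can take*

$$\Psi=\log(VS),\qquad S=\tfrac14\big(\sqrt{QG}+\sqrt{QG+4R}\big)^2 .$$

*With adaptive $R$ one can take $\Psi=\log V+\frac12K_*-\frac12\log(1-K_*)$, where $K_*\in(0,1)$ solves $K_*^2/(1-K_*)=QG/V$. In both cases $\gamma<1$.*

*(d) For KOALA-M at a given $\rho$, the coefficient $\gamma$ increases strictly with $q_p$. If $q_x>0$, it exceeds the coefficient of KOALA-V with $Q=q_x$. If $q_x=0$, it tends to $(1+\kappa)^2+\kappa^2$ as $\rho\to\infty$.*

Thus the filter prefers models whose losses are even across samples and whose gradient is small. The exchange rate between $\log V$ and $\log G$ is $\gamma$. By (4), $1+\gamma$ is the ratio of the geometric to the harmonic mean of the measurement spectrum that the filter assumes. The state model therefore acts as a regularizer. With the default $\kappa=0.9$, the exchange rate can approach $4.42$, against $1$ without momentum.

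**Layer-wise approximation.** Along the gradient of layer $i$, the matrix $J$ has eigenvalue $(\tau-G_i)/(\tau+G_i)^2$. This is negative when $G_i>\tau$, because a larger gradient then produces a shorter step. With one layer, $\Pi$ removes this direction. With $B$ layers there are $B$ such directions, and $\Pi$ removes only one.

**Theorem 3.** *Consider KOALA-V or KOALA-M with fixed $R$ and $\varepsilon B\le1$. Take a compact set on which $V$ and all $G_i$ are positive and a single layer attains $M$. This set lies in $\mathcal U$ for small $R$, and on it, in the $C^1$ norm,*

$$Y=-\tfrac12\eta_0V\,\mathcal N\,\nabla\Psi_B+O(R),\qquad \Psi_B=\log V+\frac{\gamma_0}{B}\sum_{i=1}^B\log G_i .$$

*Here $\eta_0,\gamma_0>0$ are constants. The matrix $\mathcal N(y)$ is symmetric, its kernel is spanned by $\nabla L$, and it has $n-B$ positive and $B-1$ negative eigenvalues. For small $R$, each nondegenerate local minimizer of $\Psi_B|_\Gamma$ in the interior of the set has a nearby hyperbolic equilibrium of $Y$ with exactly $B-1$ unstable directions.*

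So, in the limit, the equilibria are still the critical points of a penalty, but its nondegenerate minimizers are unstable as soon as $B\ge2$. If every coordinate is a layer, the limiting flow ascends the penalty. The next result shows that no other objective can take its place.

**Theorem 4.** *Consider KOALA-V or KOALA-M with any fixed $R>0$, with $n=2j+1$ parameters in $B=j+1$ nonempty layers, and with $\varepsilon B\le1$. Each of the following is realized by a problem with two equally likely, smooth, strongly convex sample losses and a constant target.*

*(a) For $j=1$, the slow flow has a hyperbolic attracting cycle.*

*(b) Let $a:[0,T]\to\mathbb R^j$ solve $\dot a=v(a)$ for any smooth vector field $v$, and let $\epsilon>0$. Then there are an affine map $\mathcal L$, a constant $t_0>0$ and a solution $y$ of the slow flow with $|\mathcal L(y(t_0t))-a(t)|\le\epsilon$ on $[0,T]$.*

By Corollary 1 and (3), the algorithm inherits both behaviors. In case (a), started in the basin of the cycle, it circulates for $\exp(b^{1/4}/2)$ iterations with probability tending to one. By Theorem 2, the slow flow with $B=1$ has no cycle on any problem.

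**Batch size and target.** An exact example shows that the sign reversal needs neither large batches nor a raised target. Let $\ell=|\xi^\top x|$, with $\xi$ uniform on $\{(2,1),(1,2)\}$ and gradient $\xi$ at the kink. Run KOALA-V with two scalar layers, $b=1$, target $0$ and factors $\varepsilon_k\in(0,1]$. Since $M_k=4$, the sequence $\tau_k$ is deterministic, and its limit solves $\tau(\tau+4)=4R/Q$. The update is $x_k=x_{k-1}-\varepsilon_k(\xi^\top x_{k-1})\,d(\xi,\tau_k)$. With $e=(1,-1)$, this gives

$$\mathbb E\,e^\top x_k=\Big(1+\frac{\varepsilon_k(2-\tau_k)}{2(1+\tau_k)(4+\tau_k)}\Big)\mathbb E\,e^\top x_{k-1}.$$

All factors are positive, and $\tau<2$ exactly when $R<3Q$. In that case $\mathbb E|x_k|\to\infty$ whenever $e^\top x_0\ne0$ and $\sum_k\varepsilon_k=\infty$. With $B=1$, each step is a relaxed orthogonal projection and $|x_k|$ never increases.

## Conclusions

We have determined how loss adaptivity selects among models of equal risk. With a single measurement, KOALA decreases an explicit combination of loss variance and gradient norm, weighted by the spectrum of its state model. The layer-wise approximation can turn this descent into descent–ascent, which supports cycles and arbitrary dynamics. Our theorems concern large batches and a prescribed target, and their constants depend on the dimension. Theorems 3 and 4 use a fixed $R$ that is small relative to the squared gradients. We have not tested how strong these effects are in practical training.

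## References

- Anderson, B. D. O.; and Moore, J. B. 1979. *Optimal Filtering*. Prentice-Hall.
- Benveniste, A.; Métivier, M.; and Priouret, P. 1990. *Adaptive Algorithms and Stochastic Approximations*. Springer.
- Blanc, G.; Gupta, N.; Valiant, G.; and Valiant, P. 2020. Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process. *COLT*.
- Caporali, F.; Altschuler, J. M.; and Hanin, B. 2026. A new algorithmic approach for finding flat minima: critically damped Polyak stepsizes. arXiv:2611.26475.
- Davtyan, A.; Sameni, S.; Cerkezi, L.; Meishvili, G.; Bielski, A.; and Favaro, P. 2022. KOALA: A Kalman optimization algorithm with loss adaptivity. *AAAI*. arXiv:2107.03331.
- Hsieh, Y.-P.; Mertikopoulos, P.; and Cevher, V. 2021. The limits of min-max optimization algorithms: convergence to spurious non-critical sets. *ICML*.
- Ishida, T.; Yamane, I.; Sakai, T.; Niu, G.; and Sugiyama, M. 2020. Do we need zero training loss after achieving zero training error? *ICML*.
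- Karakida, R.; Takase, T.; Hayase, T.; and Osawa, K. 2023. Understanding gradient regularization in deep learning: efficient finite-difference computation and implicit bias. *ICML*.
- Katzenberger, G. S. 1991. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability* 19.
- Li, Z.; Wang, T.; and Arora, S. 2022. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*.
- Ollivier, Y. 2018. Online natural gradient as a Kalman filter. *Electronic Journal of Statistics* 12.
- Polyak, B. T. 1969. Minimization of unsmooth functionals. *USSR Computational Mathematics and Mathematical Physics* 9.
- Shalova, A.; Schlichting, A.; and Peletier, M. 2024. Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293.
- Xia, Z.; Davtyan, A.; and Favaro, P. 2025. KOALA++: Efficient Kalman-based optimization with gradient-covariance products. *NeurIPS*.

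## Supplementary Material

### A. Proof of Theorem 1

Fix a compact neighborhood $\mathcal K'\subset\mathcal U$ of $\mathcal K$. We use a standard fact about slowly varying systems.

**Lemma 1.** *Let $\mathcal A(y)$ be continuous and stable on $\mathcal K'$. There are $\epsilon_0>0$, $\varrho<1$ and $C_1\ge1$ with the following property. Suppose that $y_k\in\mathcal K'$ and that, at each step from $k_0$ to $l$,*

$$|y_k-y_{k-1}|\le\epsilon_0,\qquad |f_k-\mathcal A(y_{k-1})f_{k-1}|\le\epsilon_0|f_{k-1}|+\iota .$$

*Then $|f_l|\le C_1(\varrho^{l-k_0}|f_{k_0}|+\iota)$.*

*Proof.* The norms $|f|_y^2=\sum_{i\ge0}|\mathcal A(y)^if|^2$ are uniformly equivalent to the Euclidean norm and uniformly continuous in $y$. They satisfy $|\mathcal A(y)f|_y^2=|f|_y^2-|f|^2$. For small $\epsilon_0$ we obtain $|f_k|_{y_k}\le\varrho|f_{k-1}|_{y_{k-1}}+C\iota$, which we iterate. ∎

**Step 1: noise.** Let $\nu_k=(z_k,\zeta_k,z_k')$ now denote the minibatch mean of $(\ell,\nabla\ell,(\ell-c_k)^2)$ at $\hat x_k$, minus its conditional expectation. While $\hat x_k$ and $c_k$ lie in a fixed bounded set, Hoeffding's inequality gives $|\nu_k|\le C\theta$ with conditional probability at least $1-Ce^{-\lambda}$. We work on the event that this bound holds at all such steps $k\le N$. The induction in Step 3 shows that these include all $k\le N'$. Note also that $c_k-c_{k-1}=O(1/b)=O(\theta^2)$.

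**Step 2: coordinates.** Put $w_k=X_k^\top\omega$, $\eta_k=\omega^\top K_k$ and $d_k=d(g_k,\tau_k)$. Since $\omega^\top F=\omega^\top$,

$$w_k=w_{k-1}-\eta_kr_kd_k .$$

The map $(y,t)\mapsto(y+t\,d(y),L(y))$ is injective on $\{t=0\}$ and has Jacobian determinant $-\chi\ne0$ there. It is therefore a diffeomorphism near $\mathcal K'\times\{0\}$. Let $\pi(w,c)$ be the $y$-component of its inverse. For small $t$,

$$\pi(y+td,L(y))=y,\qquad D\pi[\delta w,\delta c]=\Pi\,\delta w+\delta c\,d/\chi+O\big(|t|(|\delta w|+|\delta c|)\big),\tag{5}$$

where the derivative is taken at that same point. Define

$$y_k=\pi(w_k,c_k),\qquad D_k=X_k-e_1y_k^\top,\qquad Z_k=\big(P_k-P(y_k),\,R_k-R(y_k),\,x_k-x_k^{\rm avg}\big).$$

Split $D_k=\phi_kd^\top/\chi+U_k$, where $\phi_k=D_k\nabla L$ and $U_k=D_k\Pi^\top$, with coefficients at $y_k$. Since $D_k^\top\omega=w_k-y_k$ is parallel to $d$, we have $\omega^\top U_k=0$.

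Consider one step with $y_{k-1}\in\mathcal K$ and small $D_{k-1},Z_{k-1}$. A single layer attains $M$, so the step is a smooth function of the state, the noise and the target. Evaluate all coefficients at $y_{k-1}$, and put

$$\sigma=\theta+|D_{k-1}|,\qquad \sigma'=\sigma+|Z_{k-1}|,\qquad u_k=e_1^\top F\phi_{k-1}.$$

Then

$$\hat x_k-y_{k-1}=u_kd/\chi+(FU_{k-1})^\top e_1,\qquad r_k=u_k+z_k+O(\sigma^2).\tag{6}$$

Moreover, $K_k-K$ and $d_k-d$ are $O(\sigma')$, and $Q_k-Q=O(|Z_{k-1}|^2)$. We can write $w_k=y_{k-1}+td-\eta_kr_k(d_k-d)$ with $t=O(\sigma)$. Hence (5) gives

$$y_k-y_{k-1}=O(\sigma\sigma').\tag{7}$$

It follows that $D_k=FD_{k-1}-(u_k+z_k)Kd^\top+O(\sigma\sigma')$. In components,

$$\phi_k=A\phi_{k-1}-\chi Kz_k+O(\sigma\sigma'),\qquad U_k=(F-e_1\omega^\top)U_{k-1}+O(\sigma\sigma').\tag{8}$$

Both matrices in (8) are stable. Finally, Taylor expansion gives

$$Z_k=\mathcal A_ZZ_{k-1}+O(\sigma+|Z_{k-1}|^2),\tag{9}$$

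where $\mathcal A_Z$ is block triangular with the stable diagonal blocks $\delta P\mapsto A_*\delta PA_*^\top$, $\beta_R$ and $\beta_x$. The $R$-component is omitted if $R$ is fixed.

**Step 3: the fast variables stay small.** First run the algorithm with $\nu_k=0$ and the constant target $c_0$. Then $X_k=X_0$, $x_k^{\rm avg}=x_0$ and $R_k\to R(x_0)$. Since $\mathcal R$ is monotone in $P$ and $R$, comparison with the recursions for nearby constant values of $R$ gives $P_k\to P(x_0)$. Over any fixed number of steps, the actual run differs from this one by $O(\theta)$. Thus, for each $\epsilon_1>0$, there is a constant $k_0$ such that $D_k=O(\theta)$ for $k\le k_0$ and $|Z_{k_0}|\le\epsilon_1/(2C_1)$ for large $b$.

Take the constants of Lemma 1 to be common to (8) and (9). Choose $\epsilon_1$ so small that, as long as $|D|,|Z|\le\epsilon_1$, the bound (7) and the quadratic remainders meet its hypotheses. Applying the lemma to (8) with $\iota=C\theta$, and then to (9), gives

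$$|D_k|\le C\theta,\qquad |Z_k|\le\tfrac12\epsilon_1\varrho^{k-k_0}+C\theta .$$

Both bounds are below $\epsilon_1$ for large $b$, so they hold up to $N'$ by induction. In particular, $|x_k-y_k|\le C\theta$.

After $k_1=k_0+O(\log b)$ steps we also have $Z_k=O(\theta)$. By (7), the first $k_1$ steps contribute $O(\theta)$ to either part of (3). It remains to treat later steps.

**Step 4: averaging.** Let $f_k=(\phi_k,U_k,Z_k)$, which is now $O(\theta)$. Expanding to first order gives

$$f_k=\mathcal Af_{k-1}+\mathcal B\nu_k+O(\theta^2),\tag{10}$$

where $\mathcal A$ and $\mathcal B$ are smooth in $y$, and $\mathcal A$ is block triangular and stable. By (8), the noise does not drive $U$ in this linear system, so $U=0$ in its stationary regime. By (6), the equations for $\phi$, $P$ and $R$ then reduce to (1).

Let $\delta g_k$ and $\delta\tau_k$ be the linear parts of $g_k-\nabla L$ and $\tau_k-\tau$. From (5),

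$$y_k-y_{k-1}=-\eta(u_k+z_k)\,\Pi(J\delta g_k+d'\delta\tau_k)+(c_k-c_{k-1})\frac d\chi+O(\theta^3).\tag{11}$$

The conditional covariance of $\nu_k$ is $\Sigma(y_{k-1})/b+O(\theta^3)$, where $\Sigma$ is the noise covariance in (1). In the stationary regime, $u_k$ is independent of $\nu_k$, and $\operatorname{Cov}(\ell,\nabla\ell)=\nabla V/2$. So the first term of (11) has stationary mean $Y/b$.

We may assume that $h$ is scalar. By (11), its increment is $Dh\,(y_k-y_{k-1})+O(\theta^4)$. The first term of (11) contributes a quadratic form

$$f_{k-1}^\top\Omega_0f_{k-1}+f_{k-1}^\top\Omega_1\nu_k+\nu_k^\top\Omega_2\nu_k,$$

with $\Omega_0$ symmetric and all coefficients smooth in $y_{k-1}$. Put $\Omega=\sum_{i\ge0}(\mathcal A^\top)^i\Omega_0\mathcal A^i$, so that $\Omega_0=\Omega-\mathcal A^\top\Omega\mathcal A$. By (10), and since $\Omega(y_k)-\Omega(y_{k-1})=O(\theta^2)$, the form equals

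$$\begin{aligned}&f_{k-1}^\top\Omega(y_{k-1})f_{k-1}-f_k^\top\Omega(y_k)f_k+f_{k-1}^\top(\Omega_1+2\mathcal A^\top\Omega\mathcal B)\nu_k\\&\qquad+\nu_k^\top(\Omega_2+\mathcal B^\top\Omega\mathcal B)\nu_k+O(\theta^3).\end{aligned}$$

The first two terms telescope to $O(\theta^2)$. The third has conditional mean zero. The fourth has conditional mean $\operatorname{tr}[(\Omega_2+\mathcal B^\top\Omega\mathcal B)\Sigma]/b+O(\theta^3)$. This trace term is the stationary mean of the form, which is $Dh\,Y/b$.

It remains to bound the martingale differences obtained by centering the third and fourth terms. Stop them at $N'$, or as soon as $|f_{k-1}|>C\theta$, and set them to zero when $|\nu_k|>C\theta$. This changes nothing on the event of Step 1. The modified terms are $O(\theta^2)$, and their conditional means are $O(e^{-\lambda})=O(\theta^3)$.

By the maximal Azuma inequality, their partial sums over at most $b$ steps from a given index are $O(\theta^2\sqrt{b\lambda}+b\theta^3)=O(\Delta)$, except with probability $2e^{-\lambda}$. The other remainders, including the error in $c_k-c_{k-1}=\dot c((k-1)/b)/b+O(b^{-2})$, sum to $O(b\theta^3)=O(\Delta)$. A union bound over the starting index proves (3). ∎

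### B. Proof of Corollary 1

For (a), let $\mathcal K$ be a compact tube around the trajectory and take $h(y)=y$. Summing (3) over $\lceil T\rceil$ windows shows that $y_k$ satisfies the summed Euler scheme for (2) up to $O(\Delta)$. The discrete Gronwall inequality gives $|y_k-y(k/b)|\le C\Delta$. Since $\Delta\le b^{-1/8}$, the points do not leave the tube.

For (b), hyperbolicity gives an integer $T$ and a neighborhood of $\mathcal O$ in $\Gamma$ on which the time-$T$ map at least halves the distance to $\mathcal O$. Take $\mathcal K$ to be a compact neighborhood of the trajectory and of these flow segments. By (a), $y_k$ enters the neighborhood within $O(b)$ steps. The same Gronwall argument on each later window gives

$$\operatorname{dist}(y_{k+bT},\mathcal O)\le\tfrac12\operatorname{dist}(y_k,\mathcal O)+C\Delta ,$$

and bounds the distance inside the window by $C(\operatorname{dist}(y_k,\mathcal O)+\Delta)$. Iterating proves the claim. ∎

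### C. Proof of Theorem 2

Put $\Lambda(s)=e_1^\top F(sI-F)^{-1}K_*$. The matrix determinant lemma gives

$$1+\Lambda(s)=\det(sI-A_*)/\det(sI-F).\tag{12}$$

**(a)** Multiply (12) by $s-1$ and let $s\to1$. The left side tends to $\omega^\top K_*$. The right side has a positive limit, because all remaining roots of both polynomials lie in the open unit disc. Hence $\eta>0$.

For $B=1$, both $d$ and $d'$ are parallel to $\nabla L$. So $\Pi$ is orthogonal, $\Pi d'=0$, $\Pi J=\Pi/(G+\tau)$ and $\nabla^2L\,d/\chi=\frac12\nabla\log G$. Substituting in (2),

$$Y=-\frac{\eta V}{2(G+\tau)}\,\Pi\big(\nabla\log V+\gamma\nabla\log G\big).$$

The matrix $\hat P$ depends only on $\rho$, and so do $K$, $\chi=\rho\hat P_{11}/(1+\rho\hat P_{11})$ and $\gamma$. For fixed $R$ we have $\nabla\log G=\nabla\log\rho$, and the bracket is $\nabla\Psi$. For adaptive $R$ we have $\nabla\log G=\nabla\log\rho+\nabla\log V$, and the bracket is $(1+\gamma)\nabla\Psi$.

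Finally, sum (3) with $h=\Psi$ and $\mathcal K=\Gamma$ over $\lceil N/b\rceil$ windows. This gives $\frac1b\sum_{k<N}\mu|\Pi\nabla\Psi|^2(y_k)\le C+C\Delta\lceil N/b\rceil$, and $\mu$ is bounded below on $\Gamma$.

**(b)** We use the classical return-difference identity (Anderson and Moore 1979, Ch. 4), whose proof is short. The fixed point equation reads

$$\hat P-F\hat PF^\top+(S/G)FK_*K_*^\top F^\top=Q,\qquad \hat Pe_1=(S/G)K_* .$$

For $|s|=1$, $s\neq1$ and $\mathcal G=(sI-F)^{-1}$, direct expansion gives

$$\mathcal G(\hat P-F\hat PF^\top)\mathcal G^*=\hat P+\mathcal GF\hat P+\hat PF^\top\mathcal G^* .$$

Multiply the fixed point equation by $G\,e_1^\top\mathcal G$ on the left and $\mathcal G^*e_1$ on the right, and add $R$. We obtain

$$S|1+\Lambda|^2=R+G\Phi .$$

The polynomials in (12) are monic with roots in the closed unit disc, so Jensen's formula gives $\langle\log|1+\Lambda|\rangle=0$. Thus $\log S=\langle\log(R+G\Phi)\rangle$.

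Here $\chi K=K_*$, so in (1) the transfer function from $z$ to $u+z$ is $1/(1+\Lambda)$. Since $u_k$ and $z_k$ are independent, Parseval's identity gives $1+\gamma=\langle|1+\Lambda|^{-2}\rangle=S\langle(R+G\Phi)^{-1}\rangle$. This is (4).

**(c)** For $m=1$, the fixed point satisfies $K_*\hat P=Q$ and $\rho\hat P=K_*/(1-K_*)$. Therefore

$$\rho Q=\frac{K_*^2}{1-K_*},\qquad S=\frac R{1-K_*},\qquad \gamma=\frac{K_*^2}{1-(1-K_*)^2}=\frac{K_*}{2-K_*}<1 .$$

These give $S-R=\sqrt{QGS}$, whose solution is the stated $S$. They also give $d\log\rho=\frac{2-K_*}{K_*(1-K_*)}\,dK_*$. Hence

$$\gamma\,d\log\rho=\frac{dK_*}{1-K_*},\qquad \frac\gamma{1+\gamma}\,d\log\rho=\Big(\frac12+\frac1{2(1-K_*)}\Big)dK_* ,$$

and integration yields the two objectives.

**(d)** Here $\Phi=(q_x+q_p|s-\kappa|^{-2})/|s-1|^2$. For a positive function $f$, write $\mathcal I(f)=e^{\langle\log f\rangle}\langle1/f\rangle$. Raising $q_p$ to $q_p'$ multiplies $f=1+\rho\Phi$ by

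$$\tilde f=1+\frac{\rho(q_p'-q_p)}{|s-\kappa|^2(|s-1|^2+\rho q_x)+\rho q_p}.$$

Both $f$ and $\tilde f$ decrease strictly in $|\arg s|$. Chebyshev's association inequality gives $\mathcal I(f\tilde f)\ge\mathcal I(f)\mathcal I(\tilde f)$, and Jensen's inequality gives $\mathcal I(\tilde f)>1$. This also covers the starting value $q_p=0$, where $\Phi$ is the spectrum of KOALA-V.

If $q_x=0$, dominated convergence gives

$$1+\gamma=\mathcal I(\Phi+1/\rho)\to\mathcal I(\Phi)=\big\langle|(s-1)(s-\kappa)|^2\big\rangle=1+(1+\kappa)^2+\kappa^2 .\qquad∎$$

### D. Proof of Theorem 3

We first extend the steady state to $R=0$. For KOALA-V, $P=0$ is a fixed point with $\hat P=Q$ and $A_*=0$. For KOALA-M, choose $p\ge q_p$ with $p=q_p+\kappa^2pq_x/(p+q_x)$, which exists by continuity. Then $P=\operatorname{diag}(0,p)$ is a fixed point, and $K_*=(1,\beta)^\top$ with $\beta=\kappa p/(p+q_x)\in(0,\kappa]$. The eigenvalues of $A_*$ are $0$ and $\kappa-\beta$.

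In both cases $\hat P_{11}>0$ and $A_*$ is stable, so the fixed point continues smoothly in $(M,R)$. For small $R>0$, the continuation satisfies

$$P=A_*PA_*^\top+(I-K_*e_1^\top)Q(I-K_*e_1^\top)^\top+(R/M)K_*K_*^\top .$$

It is therefore positive semidefinite and equals the steady state.

At $R=0$ we have $\tau=0$ and $\chi=B$. Put $\varepsilon'=\varepsilon B\in(0,1]$. For KOALA-V, $A=1-\varepsilon'$ is stable. For KOALA-M, $\det A=(1-\varepsilon')\kappa\in[0,1)$ and

$$\det(I-A)=\varepsilon'(1-\kappa+\beta)>0,\qquad \det(I+A)=2(1+\kappa)-\varepsilon'(1+\kappa+\beta)>0 ,$$

so $A$ is stable by the Schur–Cohn criterion. Thus the compact set lies in $\mathcal U$ for small $R$, and (1) is smooth and stable up to $R=0$. At $R=0$, the matrices $A$ and $K$ do not depend on $y$, so $\eta$ and $\gamma$ equal positive constants $\eta_0$ and $\gamma_0$.

For fixed $R$, the variable $\delta\tau_k$ carries the factor $\tau=R/\hat P_{11}$, so $\alpha$ vanishes at $R=0$. Since $u_k+z_k$ is a linear function of the $z_i$ alone, $\alpha$ is linear in $\mathbb Ez^2=V$ and $\mathbb Ez\zeta=\nabla V/2$. Therefore

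$$Y=N_R(y)\nabla V+V\,n_R(y),\tag{13}$$

where the matrix $N_R$ and the vector $n_R$ depend on the problem only through $L$, and are smooth in $(y,R)$ up to $R=0$.

Let $o_i$ be the unit vector along $(\nabla L)^{(i)}$. At $R=0$, the $i$-th diagonal block of $J$ is $(I-2o_io_i^\top)/G_i$. Hence $J\nabla L=-d$, and

$$\mathcal N:=\Pi J=J+dd^\top/B$$

is symmetric. Also $\nabla^2L\,d=\frac12\sum_i\nabla\log G_i$. Substituting in (2) gives the stated expansion, with $N_0=-\frac12\eta_0\mathcal N$.

On the orthogonal complement of $o_1,\dots,o_B$, the matrix $\mathcal N$ is positive definite. On their span it has the matrix $-E(I-\mathbf 1\mathbf 1^\top/B)E$, where $E=\operatorname{diag}(G_i^{-1/2})$. This gives the kernel and the signature.

At a nondegenerate minimizer, let $H\succ0$ be the Hessian of $\Psi_B|_\Gamma$. The limiting field has Jacobian $-\frac12\eta_0V\mathcal NH$ on the tangent space, which is similar to $-\frac12\eta_0VH^{1/2}\mathcal NH^{1/2}$. By Sylvester's law of inertia, it has $B-1$ positive and $n-B$ negative eigenvalues. A hyperbolic equilibrium and its number of unstable directions persist under small $C^1$ perturbations. ∎

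### E. Proof of Theorem 4

Multiplying the losses and the target by a positive constant has the same effect on Algorithm 1 as dividing $R$ by its square. So we may take $R$ as small as needed and rescale the losses at the end.

Let $L(x)=\frac12|x|^2$. Choose $y_*$ whose layers have distinct nonzero norms, and put $c=L(y_*)$. By Theorem 3, $N_0(y_*)$ has $j$ positive and $j$ negative eigenvalues on the tangent space. Hence there is a $2j\times n$ matrix $\Xi$, with kernel spanned by $y_*$, such that

$$\Xi N_0(y_*)\Xi^\top=\begin{bmatrix}0&I\\I&0\end{bmatrix}.$$

For $\delta>0$, the coordinates $s=(s_1,s_2)=\Xi(x-y_*)/\delta$ form a chart of $\Gamma$ near $y_*$. Given a smooth, compactly supported $W:\mathbb R^{2j}\to\mathbb R$, define

$$\ell_\pm(x)=\tfrac12|x|^2\pm\delta^2\sqrt{1+\delta^{1/2}W(s)} .$$

For small $\delta$ these losses are smooth. Their Hessians are $I+O(\delta^{1/2})$ uniformly in $x$, so they are strongly convex. Their mean is $L$ and their variance is $V=\delta^4(1+\delta^{1/2}W)$, so $\nabla V=\delta^{7/2}\,\Xi^\top\nabla W$.

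On bounded sets of $s$, both $y-y_*$ and $\partial y/\partial s$ are $O(\delta)$. Measure time in units of $t_0=\delta^{-5/2}$. By (13), the slow flow becomes

$$\dot s_1=\partial_{s_2}W,\qquad \dot s_2=\partial_{s_1}W,\tag{14}$$

up to an error $O(R+\delta^{1/2})$ in $C^1$ on bounded sets. It remains to choose $W$, which we cut off outside a large ball.

**(a)** Take $W=\frac12(s_1^2-s_2^2)+\varsigma\,s_2(s_1-s_1^3/3)$ with $\varsigma>0$. In (14), the polar angle has speed $1+O(\varsigma)$ on bounded annuli, and the radius $r=|s|$ satisfies

$$r\dot r=\varsigma\big(r^2-s_1^4/3-s_1^2s_2^2\big).$$

The averages of $s_1^4/3$ and $s_1^2s_2^2$ over a circle both equal $r^4/8$. So the return map near $r=2$ is

$$r\mapsto r+2\pi\varsigma\,r(1-r^2/4)+O(\varsigma^2)$$

in $C^1$. For small $\varsigma$, it has a fixed point near $2$ with derivative $1-4\pi\varsigma+O(\varsigma^2)\in(0,1)$. This is a hyperbolic attracting cycle. Fix such a $\varsigma$. The cycle then persists for small $R$ and $\delta$.

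**(b)** Take $W=s_2^\top v(s_1)$. Then (14) reads $\dot s_1=v(s_1)$, $\dot s_2=Dv(s_1)^\top s_2$, and $(a(t),0)$ is a solution. By Gronwall's inequality, the slow flow from the same point stays within $O(R+\delta^{1/2})$ of it on $[0,T]$. Take $\mathcal L(x)=s_1$, and choose $R$ and $\delta$ small enough. ∎
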